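# Predicting the best linear fit without learning it

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many queries to a function on the $n$-dimensional Boolean cube are needed to find the values of its least-squares linear fit at $k$ random points, with mean-square error $\epsilon$? We show that the answer is
$$\Theta\big(\min\{n,\,kJ^2\}/\epsilon\big),\qquad\text{where}\quad L=\ln(1/\epsilon)\quad\text{and}\quad J=1+\frac{L}{\ln(2+k/L)}.$$
In high dimension one prediction costs $(4/\pi^2+o(1))L^2/\epsilon$ queries, so the logarithms incurred by interpolating between noise rates are inherent. Predictions are cheaper in bulk, however. The overhead falls as the batch grows, and it becomes constant exactly when $k\ge\epsilon^{-\Omega(1)}$.

For the best fit of degree $d$ in high dimension, the complexity is $\Theta_d(kJ^2L^{2d-2}/\epsilon)$. Thus only one of the $d$ factors $L^2$ can be amortized.

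The algorithms are non-adaptive and need only a bound on the 2-norm. The lower bounds hold for adaptive algorithms and $\pm1$-valued functions. They imply that learning the linear fit takes $\Theta(n/\epsilon)$ queries, closing a gap left by Bogdanov and Taschin.

## 1 Introduction

Bogdanov and Taschin [5] compared two tasks in linear regression under the uniform distribution on $\{\pm1\}^n$. *Learning* asks for the best linear fit to $f$, and its query complexity grows with $n$. *Estimation* asks only for the loss of that fit, and its query complexity does not.

Often the purpose of a regression is neither its coefficients nor its loss, but the fitted values on a few new inputs. We call this task *prediction*. How much does one prediction cost, and do $k$ predictions cost $k$ times as much?

Let $f^{\le d}$ be the polynomial of degree at most $d$ that is closest to $f$ in Euclidean distance. A predictor receives independent uniform *test points* $x^1,\dots,x^k$, queries $f$, and outputs numbers $z_1,\dots,z_k$. Its *risk* is
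$$\mathbf E\ \frac1k\sum_{i=1}^k\big(z_i-f^{\le d}(x^i)\big)^2,$$
where the expectation is over the test points and the predictor's coins. We assume $\|f\|_2\le1$ and nothing else. In particular, the fit may be poor.

Randomness of the test points is essential. For a fixed $x$, biasing the values $f(y)$ of a random function by $\delta\operatorname{sign}\langle x,y\rangle$ moves $f^{\le1}(x)$ by order $\delta\sqrt n$, and it takes order $1/\delta^2$ queries to notice.

A predictor is implicit in [5], where a signed mixture of noise operators approximates the linear projection. It makes $O(L^3/\epsilon)$ queries per point. Such mixtures go back to Pisier [12] (see also [8]), and the best of them give $O_d(L^{2d}/\epsilon)$ queries per point. Alternatively, the whole linear fit can be learned from $O(n/\epsilon)$ samples [10]. We are not aware of a better bound for batches, or of a lower bound explaining the logarithms. Claim 3.6 of [5] bounds the weight of the mixtures, but does not constrain other algorithms.

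Backurs, Blum, and Gupta [2] study prediction without learning for Lipschitz functions. Local correction of linear functions on the cube [1, 3] is a Hamming-distance relative of our problem. There $f$ is promised to be close to linear, the point is arbitrary, and the complexity over the reals is $\tilde\Theta(\log n)$.

## Our results

Throughout, $L$ and $J$ are as in the abstract, and $\epsilon$ is below a small constant that depends only on $d$. Table 1 gives the complexity of the linear case for all $n$ and $k$.

| | chosen queries | random samples |
|---|---|---|
| prediction, one point | $\Theta(\min\{n,L^2\}/\epsilon)$ | $\Theta(n/\epsilon)$ |
| prediction, $k$ points | $\Theta(\min\{n,kJ^2\}/\epsilon)$ | $\Theta(n/\epsilon)$ |
| learning | $\Theta(n/\epsilon)$ | $\Theta(n/\epsilon)$ |

Table 1: Complexity for $d=1$ and $\epsilon\ge(n+1)2^{-n}$. At the smallest such $\epsilon$ every entry is $\Theta(2^n)$. The upper bound $O(n/\epsilon)$ is from [10]. The other bounds are Theorem 3.1, Theorem 4.1, and Corollary 4.2.

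In high dimension, the cost per prediction stays at $\Theta(L^2/\epsilon)$ as long as $k=O(L)$. For $L^2\le k\le1/\epsilon$ it is $\Theta(\log_k^2(1/\epsilon)/\epsilon)$: the batch size becomes the base of the logarithm. For larger $k$ it is $\Theta(1/\epsilon)$, the cost of estimating the mean of $f$.

Theorems 3.1 and 4.1 also settle every fixed degree $d$. Once $n$ exceeds a polynomial in $k$ and $L$, the complexity is $\Theta_d(kJ^2L^{2d-2}/\epsilon)$. For $d\ge2$, therefore, no batch size removes the logarithms.

For learning, [5] proved lower bounds of $\Omega(n/\sqrt\epsilon)$ non-adaptive and $\Omega(\log n/\sqrt\epsilon)$ adaptive queries. Corollary 4.2 raises both to the optimal $\Omega(n/\epsilon)$. Bounds of this form are known for active regression with real-valued noise [6]. Ours is for Boolean functions on the uniform cube.

Theorem 5.1 finds the leading constant $4/\pi^2$ for one linear prediction. It is attained by a mixture of noise operators whose rates are hyperbolic tangents of an arithmetic progression.

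## Techniques

**Sharing a query.** To cancel the unwanted Fourier levels, a mixture spends most of its queries at correlation about $1/L$ with the test point. One query has room to be that correlated with about $L^2$ test points. We build such queries from complex Riesz products, a device of Salem and Zygmund [14]. Perturbing many directions at once is also familiar from gradient estimation [15].

The difficulty is that points sharing a query interfere through the nonlinear part of $f$. We choose the sharing points at random from the batch, which shrinks the interference of order $\ell$ to $O(\ell/k)^{\ell/2}$. We then cancel the orders below $\ell$ by extrapolating in the *density* of the sharing points. It suffices to take $\ell=O(J)$, and the extrapolation multiplies the variance by $O(\ell^2)$.

**Lower bound.** We draw $f$ from a distribution driven by a Gaussian polynomial and apply a clipped form of the van Trees inequality [7]. This requires $k$ perturbations, each of which moves one fitted value a lot, while any single query reveals little about them in total. Ours apply a Chebyshev polynomial to the *length* of the vector of correlations between the query and the test points. The distribution can hide such a perturbation of degree $2a+1$ as long as $\binom{k+a}{a}$ and $2^a$ are small powers of $1/\epsilon$. That condition produces the same quantity $J$.

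## Extensions and future work

For $d\ge2$ we do not determine how the complexity behaves when $n$ is small compared to $k$. The leading constant for batches is also open. Under general product distributions negative noise rates are unavailable, and the powers of $L$ may change. Our lower bounds concern the values of the fit, and do not apply to estimating its loss.

### Organization

Section 2 collects the standard facts we use. Section 3 gives the algorithm, Section 4 the lower bound, and Section 5 the sharp constant.

## 2 Fourier analysis and polynomial filters

We follow the notation of [11]. Write $\chi_S(x)=\prod_{j\in S}x_j$, write $f^{=j}$ for the degree-$j$ part of $f$, and let $\|f\|^2=\mathbf Ef^2$. Euclidean length of vectors is denoted $|\cdot|$. We have
$$f^{\le d}(x)=\mathbf E_y\,K(x,y)f(y),\qquad \mathbf E_y\,K(x,y)^2=n_d:=\sum_{j\le d}\binom nj,\tag{1}$$
where $K(x,y)=\sum_{|S|\le d}\chi_S(x)\chi_S(y)$.

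For $|\rho|\le1$, let $N_\rho f(x)=\mathbf Ef(y)$, where the $y_j$ are independent signs of mean $\rho x_j$. Then $N_\rho f=\sum_j\rho^jf^{=j}$.

**Fact 2.1.** Let $p$ be a real polynomial of degree at most $\ell$.

1. (V. Markov [13]) If $|p|\le1$ on $[-1,1]$, its coefficient of $r^a$ has absolute value at most $\ell^a/a!$.
2. (A. Markov, Kellogg [9]) If $p$ has $k\ge1$ variables and $|p|\le1$ on the Euclidean unit ball, then $|\nabla p|\le\ell^2$ on that ball.

**Claim 2.2.** *For $\ell\ge1$ and $0\le a\le\ell$ there is a finitely supported signed measure $\mu_{a,\ell}$ on $[-1,1]\setminus\{0\}$, of total variation $\|\mu_{a,\ell}\|\le2\ell^a$, such that $\int r^j\,d\mu_{a,\ell}=\mathbb 1(j=a)$ for $0\le j\le\ell$.*

*Proof.* Cut $[-1,1]$ into $2\ell^2$ equal intervals. By Fact 2.1(2), a polynomial of degree at most $\ell$ that is bounded by 1 at their midpoints is bounded by 2 on $[-1,1]$. Its coefficient of $r^a$ is then at most $2\ell^a$ in absolute value. By Hahn–Banach, this coefficient is represented by a measure on the midpoints with total variation at most $2\ell^a$. □

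To *sample* a signed measure $\mu$ means to draw $r$ with probability $|\mu(r)|/\|\mu\|$ and to multiply the final output by $\|\mu\|\operatorname{sign}\mu(r)$. In expectation, this integrates the output against $\mu$.

**Fact 2.3** (see [16])**.**

1. The even moments of a sum $\Sigma$ of $m$ independent uniform signs are at most those of a centered Gaussian of variance $m$. In particular, $\mathbf Ee^{\Sigma^2/4m}\le\sqrt2$.
2. (Bernstein) If $V_1,\dots,V_k$ are i.i.d. with $\mathbf Ee^{|V_1|/M}\le2$, and $2\le p\le2k$, then $\frac1k\sum_i(V_i-\mathbf EV_i)$ has $p$-norm $O(M\sqrt{p/k})$.
3. There is an absolute constant $A\ge3$ such that, for $k\le n$, a random $k\times n$ sign matrix has operator norm at most $A\sqrt n$ with probability at least $0.9$.

We write $X$ for the $k\times n$ matrix whose rows are the test points.

## 3 Prediction from shared queries

**Theorem 3.1.** *For all $d,n,k\ge1$ there is a non-adaptive predictor for $f^{\le d}$ that makes $O_d(kJ^2L^{2d-2}/\epsilon)$ queries and has risk at most $\epsilon$ whenever $\|f\|\le1$.*

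The main step is to estimate the difference quotient
$$D_\rho f=\frac{N_\rho f-\mathbf Ef}{\rho}=f^{=1}+\rho f^{=2}+\rho^2f^{=3}+\cdots$$
at all $k$ test points from one query. Devoting the query to a random test point gives second moment of order $k/\rho^2$. Algorithm 1 removes the dependence on $\rho$. We write $\mathbf i=\sqrt{-1}$, and we set $x^0=0$ and $x^{-i}=-x^i$.

**Algorithm 1** One-query estimator of $D_\rho f(x^1),\dots,D_\rho f(x^k)$

**Parameters:** $0<|\rho|\le1/8$ and an integer $1\le\ell\le k$.

**Setup:** Let $t=8\rho$, $s=\lfloor1/t^2\rfloor$, and $\mu=\mu_{1,2\ell}$.

1. Draw $r$ with probability $|\mu(r)|/\|\mu\|$, and set $\lambda=r^2/2$.
2. Draw independent $\omega_1,\dots,\omega_s\in\{0,\pm1,\dots,\pm k\}$. Each is $0$ with probability $1-\lambda$, and takes each other value with probability $\lambda/2k$.
3. Query $f$ at a point $y$ with independent coordinates of mean
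$$\frac18\operatorname{Im}\prod_{b=1}^s\big(1+\mathbf i\,t\,x_j^{\omega_b}\big),\qquad j=1,\dots,n.\tag{2}$$
4. For each $i$, output $z_i=\rho^{-1}\|\mu\|\operatorname{sign}\mu(r)\cdot r\,w_i\,f(y)$, where
$$w_i=\frac1s\sum_{b=1}^s\left(\frac{\mathbb 1(\omega_b=i)}{\lambda/2k}-\frac{\mathbb 1(\omega_b=0)}{1-\lambda}\right).$$

Step 3 is well defined because the product has modulus at most $(1+t^2)^{s/2}\le\sqrt e$. The following two claims are proved in Section 3.2.

**Claim 3.2.** $\mathbf Ez_i^2=O(k\ell^2)\,\|f\|^2$.

**Claim 3.3.** *There is an absolute constant $C_0$ such that*
$$\mathbf E\big(\mathbf E[z_i\mid X]-D_\rho f(x^i)\big)^2\le(C_0\ell/k)^\ell\,\|f\|^2 .$$

### 3.1 Proof of Theorem 3.1

It suffices to predict each $f^{=a}$, $0\le a\le d$, with risk $\epsilon/(d+1)^2$. A sample mean handles $a=0$. Fix $a\ge1$ and let $\Lambda=\lceil L\rceil$, so that $8^{-\Lambda}\le\epsilon$.

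By the *bias* of an estimator we mean the 2-norm, over $X$, of the difference between its conditional mean and its target. If the bias is $b$ and the second moment is $V$, then the average of $q$ independent runs on the same test points has risk at most $b^2+V/q$. In both cases below the bias is $O_d(L^d\epsilon)$, so its square is negligible compared to $\epsilon$. Let $C_1=\max\{e^4,4C_0^2\}$.

*Small batches: $k<C_1L$.* Here $J=\Omega(L)$, and we treat the points separately. Sample $t$ from $\nu=\mu_{a,\Lambda}$ and use one query to estimate $8^aN_{t/8}f(x^i)$. The conditional mean is the value at $x^i$ of
$$f^{=a}+\sum_{j>\Lambda}8^{a-j}\Big(\int t^j\,d\nu\Big)f^{=j}.$$
The bias is at most $8^a\|\nu\|\epsilon$ and the second moment is $O_d(L^{2d})$. So $O_d(kL^{2d}/\epsilon)$ queries suffice for the batch.

*Large batches: $k\ge C_1L$.* Let $\ell=\lceil4L/\ln(k/L)\rceil=O(J)$. Then $\ell\le2L\le k$ and $C_0\ell/k\le\sqrt{L/k}$, so $(C_0\ell/k)^\ell\le\epsilon^2$.

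Sample $t$ from $\nu=\mu_{a-1,\Lambda}$, run Algorithm 1 with $\rho=t/8$, and multiply its outputs by $8^{a-1}$. Put $M=8^{a-1}\|\nu\|=O_d(L^{d-1})$. As before, $8^{a-1}\int D_{t/8}f\,d\nu(t)$ is within $M\epsilon$ of $f^{=a}$ in 2-norm. By Claim 3.3 and the triangle inequality, the bias is at most $2M\epsilon$.

By Claim 3.2, the second moment is $O(M^2k\ell^2)$. Each run serves all test points, so $O_d(kJ^2L^{2d-2}/\epsilon)$ runs suffice. □

### 3.2 Variance and bias of Algorithm 1

Both proofs use the following symmetry. The mean (2) depends only on column $j$ of $X$, and it changes sign when that column is negated.

*Proof of Claim 3.2.* Fix $r$ and $\omega$. By the symmetry, $y$ is uniform when $X$ is random, so $\mathbf E[f(y)^2\mid r,\omega]=\|f\|^2$. Given $r$, the summands of $w_i$ are independent and have mean zero. Hence
$$r^2\,\mathbf E[w_i^2\mid r]=\frac{r^2}{s}\Big(\frac{2k}{\lambda}+\frac1{1-\lambda}\Big)\le\frac{6k}{s}\le12kt^2 .$$
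Multiplying by $\rho^{-2}\|\mu\|^2\le64t^{-2}\cdot16\ell^2$ gives the claim. □

*Proof of Claim 3.3.* Let $B_S(X)$ be the value of $\mathbf E[z_i\mid X]-D_\rho f(x^i)$ when $f=\chi_S$. It depends only on the columns in $S$ and is odd in each of them. The functions $B_S$ are therefore orthogonal. By linearity and Parseval's identity, it suffices to show $\mathbf EB_S^2\le(C_0\ell/k)^\ell$ for every $S$. Since $B_\emptyset=0$, assume $m=|S|\ge1$.

*An exact formula.* For $\alpha\in\{\pm1\}^S$ let $P_\alpha(x)=\prod_{j\in S}(1+\mathbf it\alpha_jx_j)$. Write each imaginary part in (2) as a difference of conjugates. This gives
$$\mathbf E[\chi_S(y)\mid\omega,X]=(8\mathbf i)^{-m}\,\mathbf E_\alpha\Big[\chi_S(\alpha)\prod_{b=1}^sP_\alpha(x^{\omega_b})\Big]$$
for uniform $\alpha$. Averaging one factor over $\omega_b$ gives $1+\lambda u_\alpha$, where
$$u_\alpha=\frac1k\sum_{i'=1}^k\operatorname{Re}P_\alpha(x^{i'})-1 .$$
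By exchangeability of the $\omega_b$, weighting by $w_i$ takes the difference between the expectations conditioned on $\omega_1=i$ and on $\omega_1=0$. Therefore
$$\mathbf E[z_i\mid X]=\frac{(8\mathbf i)^{-m}}{\rho}\,\mathbf E_\alpha\big[\chi_S(\alpha)\,(P_\alpha(x^i)-1)\,I_\alpha\big],\qquad I_\alpha=\int r\Big(1+\frac{r^2u_\alpha}2\Big)^{s-1}d\mu(r).\tag{3}$$
If $I_\alpha$ is replaced by 1, the right side becomes $\rho^{m-1}\chi_S(x^i)=D_\rho\chi_S(x^i)$. So $B_S$ is the right side of (3) with $I_\alpha-1$ in place of $I_\alpha$.

*The size of the interference.* Let $R=(1+t^2)^{m/2}$, $\tau=\arctan t$, and $\Sigma_{i'}=\sum_{j\in S}\alpha_jx_j^{i'}$. Then $\operatorname{Re}P_\alpha(x^{i'})=R\cos(\tau\Sigma_{i'})$, and its mean over $x^{i'}$ is 1. Thus $u_\alpha=-R\bar V_\alpha/s$, where $\bar V_\alpha$ is the centered average of the $k$ independent variables
$$V_{i'}=s\big(1-\cos(\tau\Sigma_{i'})\big)\in\big[0,\ \Sigma_{i'}^2/2\big].$$
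By Fact 2.3(1) and (2), there is an absolute constant $C$ such that, for every fixed $\alpha$,
$$\|\bar V_\alpha\|_{2\ell}\le Cm\sqrt{\ell/k}.\tag{4}$$

*Cancellation.* Expand $(1+\lambda u_\alpha)^{s-1}$ in powers of $\lambda=r^2/2$. By Claim 2.2, the terms of degree less than $\ell$ contribute exactly 1 to $I_\alpha$. If $\ell\ge s$ there are no other terms.

Otherwise, note that $|1+\lambda'u_\alpha|\le R$ for all $\lambda'\in[0,1]$. The Lagrange remainder is thus at most $\binom{s-1}{\ell}R^{s-1-\ell}|u_\alpha|^\ell$. In either case,
$$|I_\alpha-1|\le4\ell\,R^{s-1}\,|\bar V_\alpha|^\ell/\ell!\,.$$
Telescoping the product gives $|P_\alpha(x^i)-1|\le m|t|R$. Also $R^s\le e^{m/2}$. Substituting into (3), and using (4) and the triangle inequality,
$$\|B_S\|_2\le32\ell\cdot8^{-m}\,m\,e^{m/2}\,\frac{m^\ell}{\ell!}\cdot\big(C\sqrt{\ell/k}\big)^\ell .$$
Finally $m\le e^{m/2}$, $m^\ell/\ell!\le e^m$, and $e^2<8$. So $\|B_S\|_2\le(32C\sqrt{\ell/k})^\ell$. □

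## 4 Lower bound

Call a predictor *weakly $\epsilon$-accurate* if, for every $\pm1$-valued $f$, the expected fraction of indices $i$ with $(z_i-f^{\le d}(x^i))^2\le\epsilon$ is at least $1/2$. By Markov's inequality, risk $\epsilon/2$ implies weak $\epsilon$-accuracy.

**Theorem 4.1.** *A weakly $\epsilon$-accurate predictor, even an adaptive one, must make*

1. *$\Omega(\min\{n,kJ^2\}/\epsilon)$ queries, if $d=1$ and $\epsilon\ge(n+1)2^{-n}$;*
2. *$\Omega_d(kJ^2L^{2d-2}/\epsilon)$ queries, if $d\ge1$ and $n\ge C_d(kL^4)^{d+1}$ for a suitable constant $C_d$.*

**Corollary 4.2.** *Let $\epsilon\ge(n+1)2^{-n}$. Suppose that for every $\pm1$-valued $f$, an adaptive algorithm outputs $g$ with $\|g-f^{\le1}\|^2\le\epsilon$ with probability at least $2/3$. Then it makes $\Omega(n/\epsilon)$ queries. Predicting $f^{\le1}$ from random samples requires $\Omega(n/\epsilon)$ samples for every $k$.*

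For affine $g$, the quantity $\|g-f^{\le1}\|^2$ equals the regret $\|f-g\|^2-\|f-f^{\le1}\|^2$ studied in [5].

*Proof.* By Markov's inequality, the predictor $z_i=g(x^i)$ is weakly $4\epsilon$-accurate. Apply Theorem 4.1(1) with $k=n$. A sample-based predictor can reuse its samples on any number of batches, so it too can serve $n$ points. □

### 4.1 The hard distribution

Let $\Phi$ map the cube to unit vectors in a finite-dimensional Euclidean space. Let $Z$ be a standard Gaussian vector in that space, and let $\sigma>0$. Put
$$G(y)=\sigma\langle Z,\Phi(y)\rangle,\qquad F(y)=\tfrac12\sin G(y).$$
Given $Z$, let the values $f(y)$ be independent signs of mean $F(y)$. By (1), for every $x$,
$$\mathbf E\big(f^{\le d}(x)-F^{\le d}(x)\big)^2\le n_d2^{-n}.\tag{5}$$

**Lemma 4.3.** *Fix a point $x$ and a vector $v$, and let $h=\langle v,\Phi\rangle$. Suppose a deterministic algorithm makes distinct queries $y^1,y^2,\dots$ to $f$ and outputs $z$. Let $\Delta=F^{\le d}(x)-z$. Then for every $0<\theta\le\infty$,*
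$$\mathbf E\big[\mathbb 1(|\Delta|<\theta)\,(h\cos G)^{\le d}(x)\big]\le\big\|\min\{|\Delta|,\theta\}\big\|_2\cdot\sqrt{4|v|^2/\sigma^2+\mathbf E\sum\nolimits_bh(y^b)^2}.$$

*Proof.* Given $Z$, a transcript with answers $f_b$ has probability $p_Z=\prod_b(1+f_bF(y^b))/2$. Let $\partial$ denote differentiation in $Z$ along $v/\sigma$, so that $\partial G=h$. Then $\partial\Delta=\frac12(h\cos G)^{\le d}(x)$ and
$$\partial\ln p_Z=\sum_bh(y^b)\,\eta_b,\qquad\eta_b=\frac{f_b\cos G(y^b)}{2+f_b\sin G(y^b)}.$$
Given $Z$ and the earlier answers, $\eta_b$ has mean zero and variance $\cos^2G(y^b)/(4-\sin^2G(y^b))\le1/4$. Hence $Y=\langle v,Z\rangle/\sigma-\partial\ln p_Z$ satisfies
$$\mathbf EY^2\le|v|^2/\sigma^2+\tfrac14\,\mathbf E\sum\nolimits_bh(y^b)^2 .$$
Let $\Psi$ clip its argument to $[-\theta,\theta]$. The sum of $p_Z\Psi(\Delta)$ over the finitely many transcripts is a bounded Lipschitz function of $Z$. Gaussian integration by parts applied to it gives
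$$\mathbf E[\Psi(\Delta)\,Y]=\mathbf E[\mathbb 1(|\Delta|<\theta)\,\partial\Delta].$$
The lemma follows by Cauchy–Schwarz. □

Call $X$ *good* if its operator norm is at most $A\sqrt n$. The next lemma, proved in Section 4.3, supplies the perturbations $h$.

**Lemma 4.4.** *For every $d$ there are constants $\beta,c,C>0$ with the following property. Let $a$ be an integer with $0\le a\le\beta(J-1)$, and set*
$$\ell=2a+1,\qquad\Lambda=2\lfloor\beta L\rfloor+1,\qquad\kappa=\ell\Lambda^{d-1}.$$
*Assume that $n\ge C(kL^4)^{d+1}$, or that $d=1$ and $n\ge k\ell^2$. Then there is a map $\Phi$ such that, for every good $X$, there are functions $h_i=\langle v_i,\Phi\rangle$, $1\le i\le k$, satisfying:*

1. $\sum_ih_i(y)^2\le1$ *for every $y$;*
2. $|v_i|^2\le C/\sqrt\epsilon$;
3. $\sqrt{n_d}\,\|h_i\|\le C\kappa$;
4. $h_i^{\le d}(x^i)\ge c\kappa$.

### 4.2 Proof of Theorem 4.1

In both parts $n_d2^{-n}\le\epsilon$. We first show that, whenever Lemma 4.4 applies, the number of queries satisfies
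$$q=\Omega_d(k\kappa^2/\epsilon).\tag{6}$$

Draw $f$ as in Section 4.1, with $\Phi$ from Lemma 4.4 and $\sigma^2=c/(5C)$. We may assume that no query is repeated. For fixed $X$ and fixed coins, let $P_i$ be the probability that $|F^{\le d}(x^i)-z_i|<6\sqrt\epsilon$. Let $\bar P$ be the average of the $P_i$.

By weak accuracy, (5), and Chebyshev's inequality, $\mathbf E\bar P\ge1/2-1/25$. Since $X$ is good with probability at least $0.9$, we can fix a good $X$ and coins for which $\bar P\ge0.36$.

For every $y$ we have $\mathbf E(1-\cos G(y))\le\sigma^2/2$. By (1), Cauchy–Schwarz, and property 3,
$$\mathbf E\big|(h_i(1-\cos G))^{\le d}(x^i)\big|\le\tfrac12\sigma^2\sqrt{n_d}\,\|h_i\|\le0.1\,c\kappa .$$
Apply Lemma 4.3 with $\theta=6\sqrt\epsilon$. Together with properties 2 and 4, it yields
$$c\kappa\,(P_i-0.1)\le6\sqrt\epsilon\,\sqrt{O_d(1/\sqrt\epsilon)+\mathbf E\sum\nolimits_bh_i(y^b)^2}.$$
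Now average over $i$. By concavity of the square root and property 1,
$$0.26\,c\kappa\le6\sqrt\epsilon\,\sqrt{O_d(1/\sqrt\epsilon)+q/k}.$$
Since $\kappa\ge1$ and $\epsilon$ is small, (6) follows.

For part 2, take $a=\lfloor\beta(J-1)\rfloor$. Then $\kappa=\Omega_d(JL^{d-1})$.

For part 1 with $k\le n$, take the largest $a\le\beta(J-1)$ with $k(2a+1)^2\le n$. Then $k\kappa^2=\Omega(\min\{n,kJ^2\})$. If $k>n$, the predictor yields one for $n$ points, by adding fresh random points and shuffling. The case $k=n$ then gives $\Omega(n/\epsilon)$. □

### 4.3 Proof of Lemma 4.4

For odd $\ell$ let $T_\ell(r)=\sin(\ell\arcsin r)$, which is the Chebyshev polynomial up to sign. It is odd, its linear term is $\ell r$, and $|T_\ell(r)|\le\min\{1,\ell|r|\}$ on $[-1,1]$. By Fact 2.1(1), the absolute values of its coefficients sum to at most $e^\ell$.

For $u\in\mathbb R^k$ define
$$H_i(u)=u_i\,\frac{T_\ell(|u|)}{|u|}\,T_\Lambda(u_i)^{d-1},\qquad h_i(y)=H_i(u(y)),\qquad u(y)=\frac{Xy}{An}.$$
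Then $H_i$ is a polynomial of degree $D=\ell+(d-1)\Lambda\le d+3d\beta L$, and its lowest-degree part is $\kappa u_i^d$. Since $X$ is good, $|u(y)|\le1$ for all $y\in[-1,1]^n$. We take
$$\Phi(y)=\frac1{\sqrt{D+1}}\bigoplus_{j=0}^D\big(y/\sqrt n\big)^{\otimes j}.$$

*Properties 1 and 3.* On the unit ball, $\sum_iH_i(u)^2\le T_\ell(|u|)^2\le1$. Also $|H_i(u)|\le\kappa|u_i|^d$, so Fact 2.3(1) gives $\|h_i\|=O_d(\kappa n^{-d/2})$.

*Property 2.* Say that a tensor $W$ represents the homogeneous polynomial $\langle W,u^{\otimes j}\rangle$. For $b\le a$, expand $|u|^{2b}=\sum_\gamma\binom b\gamma u^{2\gamma}$ over multi-indices $\gamma$ of size $b$. Spread each coefficient evenly over its $\binom{2b}{2\gamma}$ tensor entries. The squared length of the resulting tensor is
$$\sum_\gamma\binom b\gamma^2\Big/\binom{2b}{2\gamma}\le\binom{k+b-1}{b}\le\binom{k+a}{a}.$$
Here each summand is at most 1, because concatenating two words of content $\gamma$ gives a word of content $2\gamma$.

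Multiplying by a power of $u_i$ preserves the length of the tensor. Passing from the variable $u$ to $y/\sqrt n$ does not increase it, since $X/(A\sqrt n)$ is a contraction. Now $H_i$ is a combination of polynomials $u_i^j|u|^{2b}$ with $b\le a$, and the absolute values of its coefficients sum to at most $e^D$. So we may take
$$|v_i|^2\le(D+1)\,e^{2D}\binom{k+a}{a}\le e^{3D}\binom{k+a}{a}.$$

For every $0<p<1$ we have $\binom{k+a}{a}\le p^{-a}(1-p)^{-k}$. Let $\beta\le1$ and $p=\beta L/(k+\beta L)$. Then $(1-p)^{-k}\le e^{\beta L}$ and $1/p\le(2+k/L)/\beta$. As $a\le\beta L/\ln(2+k/L)$, we obtain
$$\ln|v_i|^2\le3d+\beta L\big(9d+2+2\ln(1/\beta)\big).$$
This is at most $3d+L/2$ when $\beta$ is small enough.

*Property 4 when $d=1$ and $n\ge k\ell^2$.* The function $h_i$ is odd, so $h_i^{\le1}(x^i)=\mathbf E_y\,h_i(y)\langle x^i,y\rangle$. For $r\in[0,1]$ we have $T_\ell(r)\ge\ell r-\ell^3r^3$, because $\sin w\ge w-w^3/6$ for $w\ge0$ and $r\le\arcsin r\le\pi r/2$. Moreover $\mathbf Eu_i^2=1/(A^2n)$, and $\mathbf Eu_i^2u_{i'}^2\le3/(A^2n)^2$ for every $i'$. Therefore
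$$h_i^{\le1}(x^i)\ge An\,\mathbf E\big[u_i^2(\ell-\ell^3|u|^2)\big]\ge\frac\ell A\Big(1-\frac{3k\ell^2}{A^2n}\Big)\ge\frac{\ell}{2A}.$$

*Property 4 when $n\ge C(kL^4)^{d+1}$.* Let $|S|=m\le d$. Let $H_{i,S}$ be the iterated derivative of $H_i$ along the columns of $X$ indexed by $S$. Let $\tilde y$ have independent coordinates, uniform on $[-1,1]$ inside $S$ and uniform on $\{\pm1\}$ outside $S$. The fundamental theorem of calculus, applied in each coordinate of $S$, gives
$$\hat h_i(S)=(An)^{-m}\,\mathbf E\,H_{i,S}(u(\tilde y)).$$
The columns have length $\sqrt k$. Applying Fact 2.1(2) repeatedly, $|\nabla H_{i,S}|\le D^{2m+2}k^{m/2}$ on the unit ball. Also $\mathbf E|u(\tilde y)|\le\sqrt{k/n}$. Hence
$$\big|(An)^m\,\hat h_i(S)-H_{i,S}(0)\big|\le\zeta:=(kD^4)^{(d+1)/2}/\sqrt n .$$
The value $H_{i,S}(0)$ is zero if $m<d$, and is $d!\,\kappa\,\chi_S(x^i)$ if $m=d$. Summing over $S$, and using $n\ge2d$,
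$$h_i^{\le d}(x^i)\ge\kappa\,\frac{d!\binom nd}{(An)^d}-\zeta\sum_{m\le d}\binom nm(An)^{-m}\ge\kappa(2A)^{-d}-e\zeta .$$
Since $D=O_d(L)$, a large enough $C$ makes $e\zeta\le\frac12(2A)^{-d}$. So $c=\frac12(2A)^{-d}$ works in both cases. □

## 5 The exact cost of one prediction

Let $Q(\epsilon)$ be the least $q$ such that, for every $n$, some $q$-query algorithm predicts $f^{\le1}$ at one test point with risk at most $\epsilon$.

**Theorem 5.1.** *As $\epsilon\to0$,*
$$Q(\epsilon)=\Big(\frac4{\pi^2}+o(1)\Big)\frac{\ln^2(1/\epsilon)}{\epsilon}.$$
*This holds whether $f$ ranges over all functions with $\|f\|\le1$ or only over $\pm1$-valued ones.*

Both bounds come from the fact that $\tanh$ maps the strip $|\operatorname{Im}w|<\pi/4$ conformally onto the unit disc.

### 5.1 The algorithm

We transfer the classical interpolation formula behind Bernstein's inequality for entire functions [4, Chapter 11] from the strip to the disc. For $\lambda>0$ and $b\in\mathbb Z$ let
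$$\rho_b=\tanh\frac{(b+\frac12)\pi}{\lambda},\qquad c_b=\frac{(-1)^b\lambda}{\pi^2(b+\frac12)^2},\qquad\text{so that}\quad\sum_b|c_b|=\lambda .$$

**Claim 5.2.** *For every $j\ge0$,*
$$\Big|\sum_bc_b\rho_b^j-\mathbb 1(j=1)\Big|\le\frac{4}{\pi\sinh(\pi\lambda/4)}.$$

*Proof.* Integrate $\tanh^j(w)/(w^2\cos\lambda w)$ around the rectangle $|\operatorname{Im}w|\le\pi/4$, $|\operatorname{Re}w|\le\pi M/\lambda$, for an integer $M\to\infty$. The residue at $0$ is $\mathbb 1(j=1)$, and the residue at $(b+\frac12)\pi/\lambda$ is $-c_b\rho_b^j$.

On the vertical sides $|\cos\lambda w|\ge1$, so their contribution tends to zero. On each horizontal side $|\cos\lambda w|\ge\sinh(\pi\lambda/4)$, and the integral of $|w|^{-2}$ is at most 4. Adding the two sides and dividing by $2\pi$ gives the bound. □

Sample $\rho$ from the measure with weight $c_b$ at each $\rho_b$ and weight 1 at $0$. Estimate $N_\rho f(x)$ with one query, and average $q$ such runs. By Claim 5.2 and Parseval's identity, the risk is at most
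$$(\lambda+1)^2/q+O(e^{-\pi\lambda/2}).$$
For $\lambda=\frac2\pi(L+\ln L)$ the second term is $O(\epsilon/L)$. This proves the upper bound in Theorem 5.1.

### 5.2 Lower bound

Now let $\lambda=\frac2\pi(L-4\ln L)$. The function $\sin(\lambda\operatorname{artanh}w)$ is bounded on the unit disc by $e^{\pi\lambda/4}=1/(L^2\sqrt\epsilon)$, and hence so are its Taylor coefficients.

Substitute $w=(1-1/L)r$. Truncate the series where the absolute sum of the remaining coefficients is below $1/L$, and divide by $1+1/L$. The result is an odd polynomial $p(r)=\sum_jp_jr^j$, independent of $n$, with
$$|p|\le1\text{ on }[-1,1],\qquad p_1=(1-o(1))\lambda,\qquad P:=\sum_j|p_j|\le\frac1{L\sqrt\epsilon}.$$

Use the distribution of Section 4.1 with $\sigma^2=1/L$ and
$$\Phi(y)=\bigoplus_j\sqrt{|p_j|/P}\,\big(y/\sqrt n\big)^{\otimes j}.$$
For every $x$, the function $h(y)=p(\langle x,y\rangle/n)$ equals $\langle v,\Phi(y)\rangle$ for a vector $v$ of length $P$. Furthermore $h^{\le1}(x)=\mathbf E_y\,h(y)\langle x,y\rangle$ does not depend on $x$, and it tends to $p_1$ as $n\to\infty$.

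Apply Lemma 4.3 with $\theta=\infty$, noting that $\mathbf E\cos G(y)=e^{-\sigma^2/2}$ for every $y$. For every $x$ and every setting of the coins of a $q$-query predictor,
$$\mathbf E\Delta^2\ge\frac{e^{-1/L}\,h^{\le1}(x)^2}{4LP^2+q}.$$
If the predictor has risk at most $\epsilon$ on all $\pm1$-valued functions, then by (5) the average of the left side is at most $(\sqrt\epsilon+\sqrt{(n+1)2^{-n}})^2$. Letting $n\to\infty$ gives
$$Q(\epsilon)\ge\frac{e^{-1/L}p_1^2}{\epsilon}-\frac4{L\epsilon}=\Big(\frac4{\pi^2}-o(1)\Big)\frac{L^2}{\epsilon}.\qquad\square$$
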